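# On the Profile Least-Squares Estimator in a Principal Varying Coefficient Model: A Corrected Limit Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Jiang, Wang, Xia and Jiang (2013, Theorem 2) asserts that the profile least-squares estimator in the principal varying coefficient model is asymptotically normal with a given covariance matrix. We show that the theorem is false as stated, and we give a short proof of a corrected version. We assume a continuous nondegenerate design on an interval, twice continuously differentiable coefficients, a bounded kernel and a square-integrable score. With $s$ moments for the predictor and bandwidth $h\propto n^{-c}$, $1/4<c<1-2/s$, every normalized minimizer over the original shrinking neighborhood is asymptotically linear up to a term of order $1/(nh)$. It is therefore asymptotically normal if $c<1/2$. In that range, and for errors with positive conditional variance, some minimizer has the originally stated limit if and only if a certain projection is constant in the index variable. The proof uses an exact identity, Bernstein's inequality and conditional second moments. It needs no uniform convergence rate.

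KEY WORDS: asymptotic normality; local linear estimator; principal function; profile least-squares estimation; varying coefficient model.

## 1. INTRODUCTION

Consider a response $Y\in\mathbb R$, a predictor $X\in\mathbb R^p$ and a scalar index variable $U$. The varying coefficient model (Hastie and Tibshirani, 1993) lets all $p$ regression coefficients depend on $U$. To reduce the number of unknown functions, Jiang, Wang, Xia and Jiang (2013; JWXJ below) proposed the principal varying coefficient model (PVCM)
$$Y=X^\top\{\theta_0+B_0\gamma_0(U)\}+\varepsilon,\qquad E(\varepsilon\mid X,U)=0,\tag{1.1}$$
where $B_0$ is a $p\times d$ matrix and $\gamma_0$ consists of $d$ principal functions. Their main result, Theorem 2, is a central limit theorem for the profile least-squares estimator of $(\theta_0,B_0)$. Our references to their statements and equations are to the manuscript version.

Spline estimators of related low-rank models were studied by Lian and Ma (2013) and He et al (2018). For the kernel estimator, the only proof we know is that of JWXJ. It starts from a uniform higher-order expansion of the smoother, based on the rates of Mack and Silverman (1982). It then infers from the consistency of the smoother that its derivative with respect to $(\theta,B)$ is negligible. That derivative is in fact of order one, and omitting it changes the answer. In Example 1 below, with $p=2$ and $d=1$, the stated asymptotic variance of one loading is $675/361\approx1.87$ and the true value is $3$.

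The original statement therefore cannot be proved. We prove the correct limit theorem for the same estimator and for all $p$ and $d$, allowing unbounded predictors and heteroscedastic errors. We also recover the original conclusion under a condition on the design that is necessary when the errors are nondegenerate. Two restrictions on the bandwidth are added, and examples show that neither can be dropped.

The proof rests on one observation. Given the design, the fitted coefficients are exactly affine in the errors, with weights that are smooth in $(\theta,B)$. The gradient of the criterion is thus a polynomial of degree two in the errors. Its linear part requires only that the weights converge, at any rate. Its quadratic part requires only the bound $C/(nh)$ on a single weight.

The individual tools are known. Speckman (1988) and Fan and Huang (2005) used the linearity of the smoother in partially linear models, where the smoother does not depend on the parameter. The role of the derivative of a profiled function is explained by Severini and Wong (1992). Generalized inverses for overparameterized models appear in Shapiro (1986), and our last step is the quadratic comparison of Pollard (1984, Chapter VII). Small-bandwidth biases like the one in Example 2 are studied in general by Cattaneo and Jansson (2018).

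Section 2 defines and normalizes the estimator. Section 3 gives the limit theorem, and Section 4 compares it with the original one. Section 5 contains the examples and Section 6 concludes. The conditions and proofs are in the Appendix.

## 2. MODEL, CRITERION AND IDENTIFICATION

Let $(Y_i,X_i,U_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,U)$, and let $1\le d\le p$ be known. Following JWXJ, assume
$$E\gamma_0(U)=0,\qquad \operatorname{cov}\{\gamma_0(U)\}\text{ is nonsingular},\qquad B_0^\top B_0=I_d.\tag{2.1}$$
Write $\mathcal S(B)$ for the column space of $B$, and put $K_h(v)=K(v/h)/h$. The local linear estimator $\hat\gamma(u\mid\theta,B)$ is the component $a$ of the minimizer over $a,b\in\mathbb R^d$ of
$$\sum_{j=1}^n\big[Y_j-X_j^\top\theta-X_j^\top B\{a+b(U_j-u)/h\}\big]^2K_h(U_j-u).$$
With $\tilde\gamma(u\mid\theta,B)=\hat\gamma(u\mid\theta,B)-n^{-1}\sum_i\hat\gamma(U_i\mid\theta,B)$, the profile criterion is
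$$Q(\theta,B)=n^{-1}\sum_{i=1}^n\{Y_i-X_i^\top\theta-X_i^\top B\tilde\gamma(U_i\mid\theta,B)\}^2.$$
As in Theorem 2 of JWXJ, let $(\hat\theta,B^\dagger)$ be any measurable minimizer of $Q$ over
$$\Theta_n=\{(\theta,B):\|\theta-\theta_0\|+\|B-B_0\|\le\rho_n\},\qquad \rho_n=M_0\big[h^2+\{\log n/(nh)\}^{1/2}\big],$$
where $M_0>0$ is a constant.

For a nonsingular $d\times d$ matrix $\Gamma$ we have $\hat\gamma(u\mid\theta,B\Gamma)=\Gamma^{-1}\hat\gamma(u\mid\theta,B)$, and hence $Q(\theta,B\Gamma)=Q(\theta,B)$. The criterion thus depends on $B$ only through $\mathcal S(B)$, and a limit law requires a choice of basis. We take
$$\hat B=B^\dagger(B_0^\top B^\dagger)^{-1}.\tag{2.2}$$
This changes neither the estimated subspace nor the fitted coefficients. Write $\alpha=(\theta^\top,\operatorname{vec}(B)^\top)^\top$, and define $\alpha_0$ and $\hat\alpha$ from $(\theta_0,B_0)$ and $(\hat\theta,\hat B)$. Then $\hat\alpha-\alpha_0$ lies in
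$$\mathcal L=\{(a^\top,\operatorname{vec}(\Gamma)^\top)^\top:\ a\in\mathbb R^p,\ \Gamma\in\mathbb R^{p\times d},\ B_0^\top\Gamma=0\}.$$

## 3. PROFILE LEAST-SQUARES ESTIMATION: THE LIMIT DISTRIBUTION

Define
$$W(u)=E(XX^\top\mid U=u),\qquad V(u)=B_0\{B_0^\top W(u)B_0\}^{-1}B_0^\top,\qquad P(u)=V(u)W(u).$$
The matrix $P(u)$ projects onto $\mathcal S(B_0)$, orthogonally in the inner product given by $W(u)$. Let $G(u)=(1,\gamma_0(u)^\top)\otimes I_p$, so that $G(u)\alpha=\theta+B\gamma_0(u)$. We often omit the argument $U$.

The derivative of the fitted coefficient $\theta+B\tilde\gamma(u\mid\theta,B)$ at $\alpha_0$ will be seen to approach
$$D(u)=\{I-P(u)\}G(u)+E(PG).$$
Put
$$H=E(D^\top WD),\qquad Z=G^\top(I-P)^\top X,\qquad \eta=VX\varepsilon+B_0\gamma_0(U),$$
and let $J=(I_p,0)^\top$ have size $p(d+1)\times p$. The columns of $E(PG)$ lie in $\mathcal S(B_0)$, and $GJ=I_p$. Therefore
$$(I-P)D=(I-P)G,\qquad DJb=b\quad\text{for }b\in\mathcal S(B_0).\tag{3.1}$$
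It follows that $Dt=0$ almost surely if and only if $Gt\in\mathcal S(B_0)$ almost surely and $E(Gt)=0$. By (2.1), this means $t\in\mathcal L^\perp$. Hence $H$ has range $\mathcal L$ and is positive definite on $\mathcal L$. Let $H^+$ be its Moore–Penrose inverse, and define
$$\psi=H^+Z\varepsilon+J\eta.\tag{3.2}$$

**Theorem 1.** *Assume (1.1), (2.1) and conditions (C.1)–(C.4) in the Appendix, which include $E|X|^s<\infty$ and $h\propto n^{-c}$ with $1/4<c<1-2/s$. With probability tending to one, $Q$ is defined on $\Theta_n$ and attains its minimum there. Every sequence of minimizers, normalized by (2.2), satisfies*
$$\hat\alpha-\alpha_0=n^{-1}\sum_{i=1}^n\psi_i+o_p(n^{-1/2})+O_p\{(nh)^{-1}\}.$$
*If also $c<1/2$, then*
$$\sqrt n\begin{pmatrix}\hat\theta-\theta_0\\ \operatorname{vec}(\hat B-B_0)\end{pmatrix}\overset{D}{\to}N\{0,E(\psi\psi^\top)\}.$$

The limit law for the principal functions, Theorem 3 of JWXJ, uses only the rate of $\hat\alpha$. It is unaffected by the correction and does not need $c<1/2$.

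**Corollary 1.** *Assume (1.1), (2.1) and (C.1)–(C.4). Let $u$ be an interior point of the support of the density $f$ of $U$. Suppose that $W_2(\cdot)=\int K^2\cdot E(XX^\top\varepsilon^2\mid U=\cdot)$ is continuous at $u$, and that $E(|X\varepsilon|^r\mid U=\cdot)$ is bounded near $u$ for some $r>2$. Then*
$$\sqrt{nhf(u)}\,\{\hat\gamma(u\mid\hat\theta,\hat B)-\gamma_0(u)\}\overset{D}{\to}N\{0,\ B_0^\top V(u)W_2(u)V(u)B_0\}.$$

The bias term of order $h^2$ displayed by JWXJ is negligible here, because $nh^5\to0$.

## 4. COMPARISON WITH THE ORIGINAL COVARIANCE

In our notation, the matrices of JWXJ are
$$\Sigma_0=E(G^\top WG),\qquad \Sigma_1=\operatorname{cov}(Z\varepsilon+\Sigma_0JVX\varepsilon),\qquad\Sigma_2=\operatorname{cov}\{\Sigma_0JB_0\gamma_0(U)\},$$
where we used $E(G^\top W)=\Sigma_0J$. Their limit $N\{0,\Sigma_0^{-1}(\Sigma_1+\Sigma_2)\Sigma_0^{-1}\}$ is therefore
$$N\{0,\operatorname{cov}(\Sigma_0^{-1}Z\varepsilon+J\eta)\}.\tag{4.1}$$
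Comparison with (3.2) shows that the correction consists of replacing $\Sigma_0^{-1}$ by $H^+$.

**Theorem 2.** *Assume the conditions of Theorem 1, with $c<1/2$.*

*(1) If $P(u)$ is constant, then $(\hat\theta,\hat B(B_0^\top P\hat B)^{-1})$ minimizes $Q$ over $\Theta_n$ with probability tending to one. Its error, multiplied by $\sqrt n$, has the limit (4.1).*

*(2) If $P(u)$ is not constant and $E(\varepsilon^2\mid X,U)>0$ almost surely, then no sequence of minimizers of $Q$ over $\Theta_n$ has the limit (4.1).*

Part (1) applies when $X$ and $U$ are independent.

## 5. THREE EXAMPLES

Each example satisfies conditions (C.1)–(C.4) as stated by JWXJ. We take $\theta_0=0$ and let $K$ be the uniform density on $[-1,1]$.

In the first two examples, $U$ is uniform on $[-1,1]$, $\gamma_0(u)=u$ and $B_0=(1,0)^\top$, so that $\hat B=(1,\hat b)^\top$. The second entry of any minimizer $B^\dagger$ is $\hat b\{1+o(1)\}$, so the conclusions do not depend on the normalization. Let $\nu=\pm1$ with equal probabilities, let $\epsilon$ be standard normal, and let $U,\nu,\epsilon$ be independent. The calculations are at the end of the Appendix.

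**Example 1** (*the covariance*). Let $X=(1,U+\nu)^\top$, $\varepsilon=\epsilon$ and $1/4<c<1/2$. Then $\sqrt n\,\hat b\overset{D}{\to}N(0,3)$, whereas (4.1) gives the variance $675/361$.

**Example 2** (*the restriction $c<1/2$*). Let $X=(1,\nu)^\top$, $\varepsilon=(1+\nu/2)^{1/2}\epsilon$ and $1/2\le c<1$. Then
$$\hat b=\frac3n\sum_{i=1}^nU_i\nu_i\varepsilon_i+\frac{3}{2nh}+o_p\{(nh)^{-1}\}.\tag{5.1}$$
Thus $\sqrt n\,\hat b\overset{D}{\to}N(3/2,3)$ if $h=n^{-1/2}$, and $\sqrt n\,\hat b\to\infty$ in probability if $c>1/2$. In particular, the order $1/(nh)$ in Theorem 1 is attained.

**Example 3** (*the restriction $c<1-2/s$*). Let $s>2$, $1/4<c<1$ and $c>1-2/s$. Choose $a$ with $1/c-1<a<2/(s-2)$. Take $p=d=1$, $B_0=1$, $U$ uniform on $[0,1]$, $\gamma_0(u)=u-1/2$ and an independent standard normal error. Given $U$, let $X=U^{-a/2}$ with probability $U^a$, and let $X=0$ otherwise. Then $W\equiv1$ and $E|X|^s<\infty$.

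The expected number of $j$ with $U_j\le2h$ and $X_j\ne0$ is $O(nh^{1+a})=o(1)$. With probability tending to one, some $U_i$ is at most $h$ and the local design matrix at that point is zero. Then $\hat\gamma(U_i\mid\theta,B)$, and with it $Q$, is undefined.

## 6. CONCLUSION

Under (C.1)–(C.4) with $c<1/2$, the normalized profile least-squares estimator of PVCM is root-$n$ consistent and asymptotically normal. Its covariance must account for the dependence of the smoother on the parameters. Keeping this dependence in exact form also removes the need for a uniform stochastic expansion. The test statistic and the oracle covariance in Corollary 1 and Theorem 5 of JWXJ are built from $\Sigma_0$, $\Sigma_1$ and $\Sigma_2$. They need to be re-examined and are not treated here.

## APPENDIX: TECHNICAL DETAILS

Write $|\cdot|$ for the Euclidean norm of a vector or array, and $C$ for a constant that may change between occurrences. The conditions are as follows.

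(C.1) (*The Index Variable*). $U$ takes values in a compact interval $\mathcal D$, on which its density $f$ is continuous and positive.

(C.2) (*Smoothness*). On $\mathcal D$, the matrix $W$ is continuous and positive definite, and $\gamma_0$ is twice continuously differentiable.

(C.3) (*Moments*). $E|X\varepsilon|^2<\infty$, and $E|X|^s<\infty$ for some $s>2$.

(C.4) (*The Kernel and Bandwidth*). $K$ is a bounded symmetric density with compact support, and $h\propto n^{-c}$ with $1/4<c<1-2/s$.

These differ from the conditions of JWXJ in four ways.

- Their Lipschitz assumptions are not needed.
- We state explicitly that $\mathcal D$ is an interval and that $K$ is bounded.
- We state $E|X\varepsilon|^2<\infty$, which is equivalent to the finiteness of their $\Sigma_1$. Indeed, the first block of the vector defining $\Sigma_1$ is $\{I-WV+E(W)V\}X\varepsilon$. The matrix in braces is continuous and invertible: if it annihilates $x$, multiplication by $B_0^\top$ gives $Vx=0$, and then $x=0$.
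- They require $n^{2\delta-1}h\to\infty$ for some $\delta<2-1/s$, which holds automatically with $\delta=1$. Our bound $c<1-2/s$ is the same requirement with $\delta<1-1/s$, the form used by Mack and Silverman (1982). By Example 3 it is sharp, except possibly at the endpoint.

Rescaling $K$ and $h$, with $\Theta_n$ unchanged, we may suppose that $K$ vanishes outside $[-1,1]$. Put
$$T_i=X_iX_i^\top,\qquad \xi_i=X_i\varepsilon_i,\qquad v_i=E(|\xi_i|^2\mid X_i,U_i).$$
For an array $(a_i)$, write $\bar a=n^{-1}\sum_ia_i$ and $a_i^\circ=a_i-\bar a$. By (C.3), $\bar v=O_p(1)$.

Given the design $\mathcal X=\{(X_i,U_i):i\le n\}$, the $\xi_i$ are independent and centered. For $\mathcal X$-measurable matrices $a_j$ and $a_{ij}$, orthogonality gives
$$E\Big(\Big|\sum_ja_j\xi_j\Big|^2\,\Big|\,\mathcal X\Big)\le\sum_j|a_j|^2v_j,\qquad E\Big(\Big|\sum_{i\ne j}\xi_i^\top a_{ij}\xi_j\Big|^2\,\Big|\,\mathcal X\Big)\le2\sum_{i\ne j}|a_{ij}|^2v_iv_j.\tag{A.1}$$
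We convert such bounds into bounds in probability by the conditional Markov inequality. Finally, let
$$k_{ij}=n^{-1}K_h(U_j-U_i),\qquad z_{ij}=\big(1,(U_j-U_i)/h\big)^\top,\qquad M_i=\sum_jk_{ij}\,z_{ij}z_{ij}^\top\otimes T_j.$$
Note that $k_{ij}=k_{ji}\le C/(nh)$.

**Lemma 1.** *Under (C.1)–(C.4), uniformly in $i\le n$,*
$$M_i=f(U_i)\int_{\{v:\,U_i+hv\in\mathcal D\}}\begin{pmatrix}1&v\\v&v^2\end{pmatrix}K(v)\,dv\ \otimes W(U_i)+o_p(1).$$
*The same holds with $T_j$ and $W$ replaced by $1$. Consequently, on an $\mathcal X$-measurable event of probability tending to one,*
$$C^{-1}I\le M_i\le CI,\qquad\sum_jk_{ij}(1+|X_j|^2)\le C\qquad\text{for all }i.\tag{A.2}$$

**Proof.** Put $\tau=n^{2/s}$ and $\lambda=\tau/(nh)$. By (C.4), $\lambda$ is of the order of a negative power of $n$. Each entry in question is the value at $u=U_i$ of
$$\sum_j(nh)^{-1}\kappa\{(U_j-u)/h\}\,\omega_j,$$
where $\kappa(v)=v^lK(v)$ with $l\in\{0,1,2\}$, and $\omega_j$ is $1$ or an entry of $T_j$.

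Since $n\Pr(|X|^s>n)\to0$, we may replace every $\omega_j$ by $\omega_j1(|X_j|^2\le\tau)$. For fixed $u$, this changes the mean of the sum by at most $Ch^{-1}\tau^{1-s/2}=C\lambda$. The truncated summands are bounded by $C\lambda$. Their absolute means add up to at most $C$, because $f$ and $W$ are bounded. Their variances therefore add up to at most $C\lambda$.

Bernstein's inequality states that a sum of independent centered variables, bounded by $b$ and with total variance at most $\sigma^2$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2\sigma^2+2bx/3)\}$. Apply it given $U_i$ to the terms $j\ne i$; the term $j=i$ is $O(\lambda)$. For fixed $x\in(0,1)$, a deviation larger than $x$ occurs for some $i$ with probability at most $2n\exp\{-x^2/(C\lambda)\}\to0$. The means have the stated form by uniform continuity of $f$ and $W$.

For small $h$, the range of integration contains $[0,1]$ or $[-1,0]$. The integral over either interval is positive definite, which gives (A.2). □

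**Proof of Theorem 1.** We work on the event (A.2). Write $\alpha=\alpha_0+t$ with $|t|\le1/2$, regard $Q$ as a function of $t$, and let dots denote derivatives in $t$.

*Step 1: an exact identity.* The weighted least-squares formula gives
$$B\hat\gamma(U_i\mid\theta,B)=\sum_jL_{ij}X_j(Y_j-X_j^\top\theta),\qquad L_{ij}=k_{ij}F(B,M_i)(z_{ij}\otimes I_p),$$
where
$$F(B,M)=(B,0)\{(I_2\otimes B)^\top M(I_2\otimes B)\}^{-1}(I_2\otimes B)^\top.$$
The function $F$ is smooth on the compact set $\{|B-B_0|\le1/2,\ C^{-1}I\le M\le CI\}$. Hence $L_{ij}$ and its first three derivatives are bounded by $Ck_{ij}$. For large $n$, $Q$ is therefore smooth on $\Theta_n$ and attains its minimum.

Now $Y_j-X_j^\top\theta=\varepsilon_j+X_j^\top\{B\gamma_0(U_j)-G(U_j)t\}$, and a local linear fit reproduces linear functions. Thus
$$B\hat\gamma(U_i\mid\theta,B)=B\gamma_0(U_i)-\Pi_it+r_i+e_i,\tag{A.3}$$
where
$$\Pi_i=\sum_jL_{ij}T_jG(U_j),\qquad e_i=\sum_jL_{ij}\xi_j,$$
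$$r_i=\sum_jL_{ij}T_jB\{\gamma_0(U_j)-\gamma_0(U_i)-\gamma_0'(U_i)(U_j-U_i)\}.$$
Center (A.3) over $i$ and put $\bar\gamma_0=n^{-1}\sum_i\gamma_0(U_i)$. We obtain
$$Q(t)=n^{-1}\sum_i(\varepsilon_i-X_i^\top\Delta_i)^2,\qquad \Delta_i=m_i+e_i^\circ,\qquad m_i=\{G(U_i)-\Pi_i^\circ\}t-B\bar\gamma_0+r_i^\circ.\tag{A.4}$$
The function $m_i$ is $\mathcal X$-measurable. By (A.2), $r_i$ and its first three derivatives are $O(h^2)$, and the first three derivatives of $m_i$ are bounded, uniformly in $i$ and $t$.

To bound the noise, put $\|a\|_n^2=n^{-1}\sum_i(1+|X_i|^2)|a_i|^2$. We have $e_i=F(B,M_i)\zeta_i$, where $\zeta_i=\sum_jk_{ij}z_{ij}\otimes\xi_j$ does not depend on $t$. By (A.1) and (A.2),
$$E(\|\zeta\|_n^2\mid\mathcal X)\le \frac Cn\sum_jv_j\sum_ik_{ij}^2(1+|X_i|^2)\le \frac{C\bar v}{nh}.$$
Since $\|a^\circ\|_n\le(1+\|1\|_n)\|a\|_n$, it follows that, uniformly in $t$,
$$\|e^\circ\|_n+\|\dot e^\circ\|_n+\|\ddot e^\circ\|_n=O_p\{(nh)^{-1/2}\}.\tag{A.5}$$

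*Step 2: the weights at $t=0$.* Write $a_i\simeq a_i'$ if $a_i-a_i'$ is uniformly $O_p(1)$, and is uniformly $o_p(1)$ over those $i$ for which $U_i$ is farther than some fixed multiple of $h$ from the ends of $\mathcal D$. The excluded strips have probability tending to zero. Hence $a_i\simeq a_i'$ implies
$$n^{-1}\sum_i|a_i-a_i'|^2(1+|X_i|^2+v_i)=o_p(1).\tag{A.6}$$

At distance more than $h$ from the ends, the integral in Lemma 1 is diagonal with first entry $1$. Substitution in $F$ gives, uniformly in such $i$ and in $j$,
$$L_{ij}=k_{ij}\{V(U_i)/f(U_i)+o_p(1)\}.$$
Lemma 1 also gives $\sum_jk_{ij}\simeq f(U_i)$ and $\sum_jk_{ij}T_j\simeq(fW)(U_i)$. Only pairs with $|U_i-U_j|\le h$ contribute to these sums. Uniform continuity and (A.2) therefore give $\Pi_i\simeq(PG)(U_i)$, and so $\bar\Pi\to E(PG)$ in probability. By (A.4),
$$m_i=-B_0\bar\gamma_0+O(h^2),\qquad \dot m_i=G(U_i)-\Pi_i^\circ+O(|\bar\gamma_0|+h^2)\simeq D(U_i).\tag{A.7}$$
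Because $k_{ij}=k_{ji}$, the same reasoning applies to sums over the first index:
$$\sum_iL_{ij}\simeq V(U_j),\qquad\sum_i\dot m_i^\top T_iL_{ij}\simeq(D^\top WV)(U_j).\tag{A.8}$$

*Step 3: the Hessian.* By (A.5)–(A.7) and the bounds on the derivatives of $m_i$, the three quantities
$$\|\Delta(t)\|_n,\qquad\|\dot\Delta(t)-D\|_n,\qquad\|\ddot\Delta(t)-\ddot m(0)\|_n$$
are $o_p(1)$, uniformly in $|t|\le C\rho_n$. The Cauchy–Schwarz inequality gives, uniformly in the same range,
$$\begin{aligned}\tfrac12\ddot Q(t)&=n^{-1}\sum_i\{\dot\Delta_i^\top T_i\dot\Delta_i-(\xi_i-T_i\Delta_i)^\top\ddot\Delta_i\}\\&=n^{-1}\sum_i\{D(U_i)^\top T_iD(U_i)-\xi_i^\top\ddot m_i(0)\}+o_p(1)=H+o_p(1).\end{aligned}\tag{A.9}$$
Products with second derivatives are read entry by entry. The last equality uses the law of large numbers and (A.1).

*Step 4: the gradient.* With all terms evaluated at $t=0$,
$$-\tfrac12\dot Q(0)=-n^{-1}\sum_i\dot\Delta_i^\top T_im_i+n^{-1}\sum_i\dot m_i^\top(\xi_i-T_ie_i^\circ)+q_n,$$
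where $q_n=n^{-1}\sum_i(\dot e_i^\circ)^\top(\xi_i-T_ie_i^\circ)$.

The first term is $E(D^\top W)B_0\bar\gamma_0+o_p(n^{-1/2})$. This follows from (A.7), since $\|\dot\Delta-D\|_n=o_p(1)$, $\bar\gamma_0=O_p(n^{-1/2})$ and $h^2=o(n^{-1/2})$.

The second term is exactly $n^{-1}\sum_jw_j\xi_j$, with the $\mathcal X$-measurable weights
$$w_j=\dot m_j^\top-\sum_i\dot m_i^\top T_iL_{ij}+\Big(n^{-1}\sum_l\dot m_l^\top T_l\Big)\sum_iL_{ij}.$$
By (A.7) and (A.8),
$$w_j\simeq\{D^\top(I-P)^\top+E(D^\top W)V\}(U_j).$$
By (A.1) and (A.6), replacing $w_j$ by this limit causes an error $o_p(n^{-1/2})$.

The third term is $O_p\{(nh)^{-1}\}$. For its part containing $T_i$, this follows from (A.5) and the Cauchy–Schwarz inequality. Each coordinate of the other part has the form $n^{-1}\sum_{i,j}\xi_i^\top a_{ij}\xi_j$, where $a_{ij}$ is $\mathcal X$-measurable and $|a_{ij}|\le C/(nh)$. The diagonal sum is bounded by $C(nh)^{-1}n^{-1}\sum_i|\xi_i|^2$. By (A.1), the remaining sum has conditional second moment at most $C\bar v^2/(nh)^2$.

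By (3.1), $D^\top(I-P)^\top X=Z$. Since $\eta\in\mathcal S(B_0)$ and $J\eta\in\mathcal L$, it also gives $H^+E(D^\top W)\eta=H^+HJ\eta=J\eta$. Adding the three terms,
$$t^*:=-\tfrac12H^+\dot Q(0)=\bar\psi+H^+q_n+o_p(n^{-1/2}).$$

*Step 5: the minimizer.* We have $t^*\in\mathcal L$ and $t^*=O_p\{n^{-1/2}+(nh)^{-1}\}=o_p(\rho_n)$. Thus $\alpha_0+t^*\in\Theta_n$ with probability tending to one. On that event, $\hat t=\hat\alpha-\alpha_0$ satisfies $Q(\hat t)\le Q(t^*)$, because (2.2) does not change $Q$. Also $\hat t\in\mathcal L$ and $|\hat t|\le C\rho_n$.

By Taylor's formula and (A.9), uniformly in $t\in\mathcal L$ with $|t|\le C\rho_n$,
$$Q(t)-Q(0)=(t-t^*)^\top H(t-t^*)-t^{*\top}Ht^*+o_p(1)|t|^2.$$
As $H$ is positive definite on $\mathcal L$, comparing $\hat t$ with $t^*$ gives $|\hat t-t^*|^2\le o_p(1)(|\hat t|^2+|t^*|^2)$. Hence $|\hat t-t^*|\le o_p(1)|t^*|$, and
$$\hat\alpha-\alpha_0=\bar\psi+H^+q_n+o_p\{n^{-1/2}+(nh)^{-1}\}.\tag{A.10}$$
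This proves the expansion. If $c<1/2$, then $(nh)^{-1}=o(n^{-1/2})$. The central limit theorem applies to the independent, centered, square-integrable copies $\psi_i$ of $\psi$. □

**Proof of Corollary 1.** Lemma 1 and (A.3) hold, with the same proofs, when the evaluation point $U_i$ is replaced by $u$. Denote the resulting quantities by $M_u$ and $\zeta_u$. Evaluate (A.3) at $\hat\alpha$ and multiply by $B_0^\top$ to get
$$\hat\gamma(u\mid\hat\theta,\hat B)-\gamma_0(u)=B_0^\top F(\hat B,M_u)\zeta_u+O_p(h^2+|\hat t|).$$
The remainder is $o_p\{(nh)^{-1/2}\}$ by Theorem 1, and $F(\hat B,M_u)\to(V(u)/f(u),0)$ in probability. The vector $\sqrt{nh}\,\zeta_u$ is a sum of independent centered terms and has bounded variance. The covariance of its first block tends to $f(u)W_2(u)$. The $r$th absolute moments of its terms add up to $O\{(nh)^{1-r/2}\}\to0$. Lyapunov's central limit theorem gives the result. □

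**Proof of Theorem 2.** *Part (1).* Let $P$ be constant, and put
$$S=\operatorname{diag}\{I_p,\ I_d\otimes(I-P)\},\qquad R=I_{d+1}\otimes(I-P).$$
By Theorem 1,
$$\hat B(B_0^\top P\hat B)^{-1}=B_0+(I-P)(\hat B-B_0)+O_p(n^{-1}).$$
The renormalized estimator therefore lies in $\Theta_n$ with probability tending to one, and it has the same value of $Q$. Its influence function is $S\psi=SH^+Z\varepsilon+J\eta$. It remains to show that $SH^+Z$ equals $y:=\Sigma_0^{-1}Z$.

Here $D=GS$, so $H=S^\top\Sigma_0S$ and $\ker H=\ker S$. We also have $SR=RS=R$ and $R^\top Z=Z$, and hence $S^\top Z=Z$. The symmetry of $WP$ gives $\Sigma_0R=R^\top\Sigma_0$. Thus $Ry=y$, $Sy=y$ and $Hy=Z$. It follows that $H^+Z-y\in\ker S$, so $SH^+Z=Sy=y$.

*Part (2).* A nonconstant $P$ requires $d<p$. Let the columns of $A$ be an orthonormal basis of $\mathcal S(B_0)^\perp$, and put $\mathbf A=I_{d+1}\otimes A$. Since $A^\top B^\dagger=(A^\top\hat B)(B_0^\top B^\dagger)$ and $B_0^\top B^\dagger\to I$, the limit law of $\sqrt n\,\mathbf A^\top(\hat\alpha-\alpha_0)$ is the same before and after normalization.

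We have $\mathbf A^\top J\eta=0$ and $Z=\mathbf A\mathbf A^\top Z$. The covariance of this limit is therefore $R_1\Omega R_1$ by Theorem 1, whereas (4.1) gives $R_0\Omega R_0$, where
$$R_1=\mathbf A^\top H^+\mathbf A,\qquad R_0=\mathbf A^\top\Sigma_0^{-1}\mathbf A,\qquad\Omega=\operatorname{cov}(\mathbf A^\top Z\varepsilon).$$
The matrix $\Omega$ is nonsingular. Indeed, $x^\top\Omega x=0$ implies $(I-P)G\mathbf Ax=0$ almost surely. Then $G\mathbf Ax\in\mathcal S(B_0)\cap\mathcal S(A)=\{0\}$, so $x=0$ by (2.1).

By Lagrange multipliers, $x^\top R_1^{-1}x$ and $x^\top R_0^{-1}x$ are the minima of $t^\top Ht$ and $t^\top\Sigma_0t$ subject to $\mathbf A^\top t=x$. For $H$, this uses that the columns of $\mathbf A$ lie in its range. With $\|\phi\|_W^2=E(\phi^\top W\phi)$, orthogonality gives
$$t^\top Ht=\|(I-P)Gt\|_W^2+\|E(PG)t\|_W^2,\qquad t^\top\Sigma_0t=\|(I-P)Gt\|_W^2+\|PGt\|_W^2.$$
The common first term equals $E(x^\top\mathbf A^\top Z)^2$. Replacing $t$ by $t-JE(PG)t$ preserves $x$ and makes $E(PG)t$ zero. Hence
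$$R_1^{-1}=E(\mathbf A^\top ZZ^\top\mathbf A),\qquad x^\top(R_0^{-1}-R_1^{-1})x=\min_{\mathbf A^\top t=x}\|PGt\|_W^2\ge0.\tag{A.11}$$

Suppose that $R_1\Omega R_1=R_0\Omega R_0$. Then $\det R_1=\det R_0$, and the ordering in (A.11) forces $R_1=R_0$. For every $x$ there is thus a $t$ with $\mathbf A^\top t=x$ and $PGt\equiv0$ on $\mathcal D$. The last identity can be written as
$$(B_0^\top PA)(A^\top Gt)=-B_0^\top Gt.$$

Let $\mathcal G$ be the span of $1$ and the coordinates of $\gamma_0$. The right side has entries in $\mathcal G$. As $x$ varies, $A^\top Gt$ runs through all vectors with entries in $\mathcal G$. Every entry $\pi$ of $B_0^\top PA$ therefore satisfies $\pi\mathcal G\subset\mathcal G$. So $1,\pi,\dots,\pi^{d+1}$ belong to $\mathcal G$ and are linearly dependent. The continuous function $\pi$ then takes finitely many values on the interval $\mathcal D$, and is constant. This makes $P=B_0B_0^\top+B_0(B_0^\top PA)A^\top$ constant, a contradiction. □

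**Details of Example 1.** Here $A=(0,1)^\top$,
$$W(u)=\begin{pmatrix}1&u\\u&1+u^2\end{pmatrix},\qquad P(u)=\begin{pmatrix}1&u\\0&0\end{pmatrix},\qquad\mathbf A^\top Z=\nu\begin{pmatrix}1\\U\end{pmatrix}.$$
Thus $\Omega=R_1^{-1}=\operatorname{diag}(1,1/3)$. The minimum in (A.11) is
$$\min_{a_0,a_1}E\{a_0+a_1U+U(x_1+x_2U)\}^2=x_2^2\operatorname{var}(U^2)=4x_2^2/45.$$
Hence $R_0^{-1}=\operatorname{diag}(1,19/45)$. The second diagonal entries of $R_1\Omega R_1$ and $R_0\Omega R_0$ are $3$ and $675/361$. □

**Details of Example 2.** Since $X$ is bounded, (A.10) applies for every $1/2\le c<1$. Here $f=1/2$, $W=I$, $V=\operatorname{diag}(1,0)$ and $H^+=\operatorname{diag}(1,1,0,3)$. The last coordinate of $\psi$ is $3U\nu\varepsilon$.

Let a dot now denote the derivative in $b$ at $b=0$, along $B=(1,b)^\top$. The last coordinate of $q_n$ is
$$q=n^{-1}\sum_{j,l}\xi_j^\top\Lambda_{jl}\xi_l,\qquad\Lambda_{jl}=(\dot L_{lj}^\circ)^\top-\sum_i(\dot L_{ij}^\circ)^\top T_iL_{il}^\circ,$$
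with centering over the first index. By (A.2), centering changes $\Lambda_{jl}$ by $O(1/n)$, and
$$|\Lambda_{jl}|\le C/n+C(nh)^{-1}1(|U_j-U_l|\le2h).$$
By (A.1), the terms $j\ne l$ contribute $O_p(h^{1/2})$ to $nhq$.

Away from the ends of $\mathcal D$, Lemma 1 and the smoothness of $F$ give $L_{ij}=k_{ij}\{2V+o_p(1)\}$ and $\dot L_{ij}=k_{ij}\{2\dot V+o_p(1)\}$. Here $\dot V=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ is the derivative of $BB^\top/|B|^2$. For the uniform kernel, $k_{jj}=1/(2nh)$ and $k_{ij}^2=k_{ij}/(2nh)$. Therefore
$$nh\Lambda_{jj}\simeq\dot V-\dot VV=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$
It follows that $nhq\to E(\nu\varepsilon^2)=1/2$ in probability. Substitution in (A.10) gives (5.1). □
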